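# OPTIMAL ESTIMATION OF THE SECOND-ORDER PARAMETER AND THE BANDWIDTH UNDER ITERATED VON MISES CONDITIONS

Claude

*Autonomous unpublished manuscript*

The best bandwidth for an estimator of the extreme value index depends on a second-order parameter, and estimators of that parameter need a bandwidth of their own. We determine how accurately both quantities can be learned. Repeated application of $f\mapsto f''/f'$ to the quantile function, on a logarithmic scale, produces functions whose limits give the index, the second-order parameter and the parameters of higher order. Assume that the iterates of orders $2,\dots,m+1$ have finite negative limits. For any real index, a sequential fit then estimates the first $m$ parameters at explicit rates, without knowledge of these limits. The rates are locally minimax at each such distribution. For $m\ge2$ we also find the best relative error with which the minimizer of the asymptotic mean squared error can be estimated. It exceeds the error for the second-order parameter by a factor of exact order $\log n$. For the Student and extreme value distributions, these rates approach $n^{-1/2}$ as $m$ grows. A sign condition on the iterates above a given quantile yields finite-sample confidence intervals. Finally, under the second-order von Mises condition alone, the optimal bandwidth can be found up to a bounded factor, but no selector is asymptotically exact for all distributions.

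*AMS subject classifications.* Primary 62G32, 62G05; secondary 62G15, 62G20.

*Key words and phrases.* Extreme value index, second-order parameter, bandwidth selection, von Mises conditions, local minimax rates.

**1. Introduction.** Suppose that we observe independent random variables $X_1,\dots,X_n$ whose distribution function $F$ is attracted to an extreme value distribution with index $\gamma\in\mathbb R$. The usual estimators of $\gamma$ are computed from a fraction $h$ of the largest observations. Their bias is roughly of order $h^\tau$, where $\tau$ is the second-order parameter, often written $-\rho$. This leads to the rate $n^{-\tau/(1+2\tau)}$, whose optimality was studied by Hall and Welsh (1984) and Drees (1998). Rules for selecting $h$ were given by Hall and Welsh (1985), Drees and Kaufmann (1998), Draisma, de Haan, Peng and Pereira (1999) and Danielsson, de Haan, Peng and de Vries (2001). They are designed to be asymptotically exact in the Hall–Welsh model, where the bias is asymptotic to a pure power of $h$.

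Groeneboom, Lopuhaä and de Wolf (2003), referred to below as GLW, constructed kernel estimators for all real $\gamma$ and adapted the bootstrap selector to them. They identified the estimation of $\tau$ as the weak link and proposed a kernel estimator for it. Like the estimators of Gomes, de Haan and Peng (2002) and Fraga Alves, de Haan and Lin (2003), it needs a second bandwidth, whose best value depends on a third-order parameter. The selection problem has thus moved up one level. Carpentier and Kim (2014) estimate $\tau$ in a wide model, at the rate $1/\log n$. We know of no result that identifies the best possible rate for $\tau$ or for the optimal bandwidth. In density estimation, the latter question was studied by Hall and Marron (1991).

Our starting point is that GLW obtain both $\gamma$ and $\tau$ from the ratio of a second to a first derivative; see their (2.2) and (7.18). This operation can be iterated. Let $Q$ be the quantile function of $F$, and put

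$$V(t)=Q(1-e^{-t}),\qquad \mathcal Mf=f''/f',\qquad \eta_j=\mathcal M^jV. \tag{1.1}$$

Then $\eta_1(t)$ is the derivative of $(1-F)/F'$ at $V(t)$, so $\eta_1(t)\to\gamma$ is the von Mises condition. If also $\eta_2(t)\to-\tau<0$, the usual second-order condition holds with $\rho=-\tau$ [de Haan and Ferreira (2006), Section 2.3]. Related conditions of low order appear in Gomes and de Haan (1999). We consider the conditions

$$V\text{ is ultimately }C^{2m+2},\qquad \lim_{t\to\infty}\eta_{j+1}(t)=-\tau_j\in(-\infty,0),\quad j=1,\dots,m, \tag{1.2}$$

where $\tau_1=\tau$. The parameters to be estimated are $\theta_j=\lim\eta_j(t)$, $j\le m$. Thus $\theta_1=\gamma$ and $\theta_2=-\tau$.

Let $t^*$ solve $|\eta_1'(t)\cdots\eta_m'(t)|=(e^t/n)^{1/2}$. We show that, under (1.2) and for every real $\gamma$, the local minimax rate for $\theta_j$ is

$$\delta_j=|\eta_j'(t^*)\cdots\eta_m'(t^*)|=n^{-(\tau_j+\cdots+\tau_m)/(1+2\tau_1+\cdots+2\tau_m)+o(1)}. \tag{1.3}$$

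For given $m$, one estimator attains all these rates without logarithmic loss. It uses no pilot estimate of a parameter of higher order. For $m\ge2$, the local minimax rate for the logarithm of the optimal bandwidth is $\delta_2\log n$. For $m=1$ the situation is different. Any selector that is asymptotically exact in the Hall–Welsh model misses the optimal bandwidth by an unbounded factor, along a subsequence, at some distribution satisfying (1.2).

The estimator raises the threshold until a parametric tail fits, as Choulakian and Stephens (2001) do with the generalized Pareto distribution. For $m=2$ the fitted model resembles those of Feuerverger and Hall (1999) and Beirlant, Dierckx, Goegebeur and Matthys (1999). The main tool is a zero-counting argument for the nonlinear operator $\mathcal M$, in the spirit of generalized convexity [Tornheim (1950)].

Section 2 defines the estimators, and Section 3 derives their rates. Section 4 gives confidence intervals. The matching lower bounds are proved in Section 5. Section 6 contains examples and a comparison with earlier methods, and Section 7 treats the bandwidth.

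**2. Defining the estimators.** Fix $m\ge1$ and put $p=2m+1$. Whenever we write $\mathcal Mf$, it is understood that $f'$ has no zeros. The operator is inverted by

$$f(t)=f(s)+f'(s)\int_s^t\exp\Big(\int_s^x\mathcal Mf\Big)dx. \tag{2.1}$$

Let $\mathcal P_m$ be the set of increasing functions $U$ on $[0,\infty)$ for which $\mathcal M^mU$ is constant. By (2.1), this is a family with $2m+1$ real parameters. The family $\mathcal P_1$ corresponds to the generalized Pareto distributions.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, and set

$$k_i=\lceil ne^{-i}\rceil,\qquad Y_i=X_{(n-k_i+1)},\qquad i=0,1,\dots,\lfloor\log n\rfloor .$$

We say that $U$ *fits block $i$ within $z$* if there are $u_0=0$ and $u_1,\dots,u_p\ge0$ such that

$$U(u_l)=Y_{i+l},\qquad |u_l-l|\le zk_i^{-1/2},\qquad l=0,\dots,p. \tag{2.2}$$

Take positive integers $i_0\to\infty$ with $i_0=o(\log n)$, for instance $i_0=\lceil\log\log n\rceil$. Put $i_1=\lfloor\log n\rfloor-2p$ and assume $i_0\le i_1$. Let $\hat\imath$ be the smallest $i\in[i_0,i_1]$ such that some member of $\mathcal P_m$ fits block $i$ within 1, and let $\hat U$ be such a member. The estimators are

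$$\hat\theta_j=\lim_{u\to\infty}\mathcal M^j\hat U(u),\qquad j=1,\dots,m. \tag{2.3}$$

These limits exist in $[-\infty,\infty]$ by monotonicity. If no block can be fitted, put $\hat\imath=i_1$ and $\hat\theta_j=0$. The set of blocks that can be fitted is $\sigma$-compact, so $\hat\imath$ is measurable. Our bounds hold simultaneously for all choices of $\hat U$.

To state uniform results, write $\eta_0=V$, $a_j=|\eta_j'|$, $A_0=1$ and $A_j=a_1\cdots a_j$. For $B\ge1$, let $\mathcal R_m(B)$ be the class of functions $V$ as in (1.1), or of the corresponding distributions, that satisfy the following conditions on $[B,\infty)$:

(CV1) $V$ is $C^{2m+2}$, $V'>0$ and $|\eta_1|\le B$;

(CV2) $e^{-Bt}\le a_j(t)\le Be^{-t/B}$ for $j=1,\dots,m$;

(CV3) $-B\le\eta_{j+1}(t)\le-1/B$ for $j=1,\dots,m$.

We have

$$\eta_j'(t)=\eta_j'(s)\exp\int_s^t\eta_{j+1},\qquad j=0,\dots,m. \tag{2.4}$$

Hence (1.2) implies that $V\in\mathcal R_m(B)$ for some $B$. Conversely, on $\mathcal R_m(B)$ the limits $\theta_1,\dots,\theta_m$ exist, although $\eta_{m+1}$ need not converge. Each $a_j$ varies by a bounded factor on intervals of bounded length, and $a_j(t)\le a_j(s)e^{-(t-s)/B}$ for $j\ge1$ and $t\ge s\ge B$.

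Throughout, $c$ and $C$ are positive constants that depend only on $m$ and $B$ and may change from line to line. Constants $c'$ and $C'$ may also depend on other fixed quantities, but never on $n$.

Put $\sigma(t)=(e^t/n)^{1/2}$. For large $n$, the equation $A_m(t)=\sigma(t)$ has a unique solution $t^*\ge B$. We define $\delta_j=a_j(t^*)\cdots a_m(t^*)$. By (CV2), for large $n$ and uniformly on $\mathcal R_m(B)$,

$$c\log n\le t^*\le(1-c)\log n,\qquad n^{-1/2}\le\sigma(t^*)=\delta_1\le\dots\le\delta_m\le n^{-c}. \tag{2.5}$$

Under (1.2) we have $\log a_j(t)\sim-\tau_jt$, which gives the exponent in (1.3).

**3. Rate of convergence.** We begin with three deterministic lemmas. Let $V\in\mathcal R_m(B)$, $s\ge B$ and $J=[s,s+p+1]$. For $\varepsilon>0$, write

$$\varepsilon_j=\frac{\varepsilon}{A_{j-1}(s)},\qquad q_j=2(m+1-j),\qquad \|f\|_q=\max_{0\le l\le q}\sup_J|f^{(l)}|.$$

Note that $\varepsilon_j=a_j(s)\varepsilon_{j+1}\le B\varepsilon_{j+1}$. Downward induction in (2.4), starting from $\|\eta_{m+1}\|_0\le B$, gives $\|\eta_j\|_{q_j}\le C$ for $j\ge1$, and

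$$\|\eta_j'\|_{q_j-1}\le Ca_j(s),\qquad \|1/\eta_j'\|_{q_j-1}\le C/a_j(s),\qquad j=0,\dots,m. \tag{3.1}$$

LEMMA 3.1. *Let $r\le m+1$. Suppose that $\|P\|_{q_0}\le\varepsilon V'(s)$ and $\varepsilon_r\le c$, with $c$ small enough. Then $\tilde\eta_j=\mathcal M^j(V+P)$ exists on $J$ for $j\le r$, and*

$$\|\tilde\eta_{j-1}'/\eta_{j-1}'-1\|_{q_j+1}+\|\tilde\eta_j-\eta_j\|_{q_j}\le C\varepsilon_j,\qquad j=1,\dots,r.$$

PROOF. Put $R_j=(\tilde\eta_{j-1}-\eta_{j-1})'/\eta_{j-1}'$ and note that $q_{j-1}-1=q_j+1$. By (3.1) we have $\|R_j\|_{q_j+1}\le C\varepsilon_j$, using the assumption on $P$ if $j=1$ and the assertion for $j-1$ otherwise. For small $c$ this gives $|R_j|\le1/2$. Hence $\tilde\eta_{j-1}'=\eta_{j-1}'(1+R_j)$ has no zeros, and $\tilde\eta_j-\eta_j=R_j'/(1+R_j)$. This proves the assertion for $j$. □

For a second function $W$, we write

$$\zeta_j=\mathcal M^jW,\qquad \lambda_j=\log(\zeta_{j-1}'/\eta_{j-1}'),$$

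so that

$$\lambda_j'=\zeta_j-\eta_j,\qquad (\zeta_{j-1}-\eta_{j-1})'=\eta_{j-1}'(e^{\lambda_j}-1). \tag{3.2}$$

The next lemma is the main step. It assumes no bound on any derivative of $W$.

LEMMA 3.2. *Let $W$ be $C^{2m+2}$ on $[s,\infty)$, and suppose that $\zeta_1,\dots,\zeta_m$ exist there. Suppose that $\varepsilon_m\le c$, with $c$ small enough, and that there are points $x_l\in J$ with*

$$|x_l-s-l|\le1/4,\qquad |W(x_l)-V(x_l)|\le\varepsilon V'(s),\qquad l=0,\dots,p. \tag{3.3}$$

*Then $\lambda_1,\dots,\lambda_m$ are well defined, and there is a $y\in J$ such that*

$$|\zeta_m'(y)-\eta_m'(y)|\le C\varepsilon_m \tag{3.4}$$

*and, with $J_y=J\cap[y,\infty)$,*

$$\min_{J_y}|\zeta_j-\eta_j|+\min_{J_y}|\lambda_j|\le C\varepsilon_j,\qquad j=1,\dots,m. \tag{3.5}$$

PROOF. Let $P$ be the polynomial of degree at most $p$ that interpolates $W-V$ at the points $x_l$. These points are at least $1/2$ apart, so $\|P\|_{q_0}\le C\varepsilon V'(s)$. Thus Lemma 3.1 applies with $r=m$.

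The function $\zeta_0-\tilde\eta_0=W-V-P$ has $2m+2$ zeros in $J$. Suppose that $j\le m$ and that we have selected $N\ge4$ zeros of $\zeta_{j-1}-\tilde\eta_{j-1}$. Rolle's theorem gives $N-1$ points between them at which $\zeta_{j-1}'=\tilde\eta_{j-1}'$. Neither derivative vanishes, so both have the sign of $\eta_{j-1}'$. The function $\log(\zeta_{j-1}'/\tilde\eta_{j-1}')$ is therefore defined on $J$ and vanishes at these $N-1$ points. Its derivative $\zeta_j-\tilde\eta_j$ then has $N-2$ zeros between them.

After $m$ steps we have two zeros of $\zeta_m-\tilde\eta_m$. Between them lies a zero $y$ of $\zeta_m'-\tilde\eta_m'$. Because the successive sets of zeros interlace, each contains a point to the right of $y$. Evaluating the bounds of Lemma 3.1 at $y$ and at these points gives (3.4) and (3.5). □

LEMMA 3.3. *Let $r\le m$ and $y\in J$, and let $\lambda_1,\dots,\lambda_r$ be defined on $[y,\infty)$. Suppose that $\varepsilon_r\le c$, with $c$ small enough, and that $|\zeta_r-\eta_r|\le\varepsilon_r$ on $[y,\infty)$. Suppose also that both minima in (3.5) are at most $\varepsilon_j$ for each $j\le r$. Then*

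$$|\zeta_j(t)-\eta_j(t)|\le C\varepsilon_j,\qquad |\lambda_j(t)|\le C\varepsilon_j(1+t-s),\qquad t\ge y,\quad j=1,\dots,r.$$

PROOF. By (3.2), the first bound implies the second for the same $j$. If $j\ge2$, the second bound gives

$$\int_y^\infty|(\zeta_{j-1}-\eta_{j-1})'|\le Ca_{j-1}(s)\varepsilon_j\int_0^\infty(1+v)e^{-v/B+C\varepsilon_j(1+v)}\,dv\le C\varepsilon_{j-1}.$$

This implies the first bound for $j-1$. The lemma follows by downward induction. □

We now turn to the sample. In this section $F$ itself need not be smooth. We only assume that, for some $V\in\mathcal R_m(B)$,

(CV4) $|Q(1-e^{-t})-V(t)|\le c_0A_m(t)V'(t)$ for $t\ge i_0-1$.

Here $c_0=c_0(m,B)\in(0,1]$ is fixed in the proof of Lemma 3.4, and $\theta_j$, $\delta_j$ and $t^*$ refer to $V$. Condition (CV4) holds for large $n$ whenever its left-hand side is $o(A_m(t)V'(t))$.

By the representation of Rényi (1953), we may take

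$$Y_i=Q(1-e^{-T_i}),\qquad T_i=\sum_{q=k_i}^n\xi_q/q,$$

with independent standard exponential variables $\xi_q$. For $i+p\le\log n$, put

$$Z_i=k_i^{1/2}\max_{1\le l\le p}|T_{i+l}-T_i-l|.$$

The distribution of $Z_i$ does not depend on $F$, and $Z_i$ is independent of $T_0,\dots,T_i$. We have $\sigma(i)/\sqrt2\le k_i^{-1/2}\le\sigma(i)$. Since $\mathbb ET_i=i+O(1/k_i)$ and $\operatorname{Var}T_i\le2/k_i$,

$$\mathbb E(T_i-i)^2\le C/k_i,\qquad \mathbb EZ_i^2\le C. \tag{3.6}$$

Suppose that $U$ fits block $i$ within $z$, that $s=T_i\ge\max(B,i_0-1)$ and that $(z+Z_i)k_i^{-1/2}\le1/4$. Put $W=U(\cdot-s)$ and $x_l=s+u_l$. Then $W(x_l)=Y_{i+l}$ and $|x_l-T_{i+l}|\le(z+Z_i)k_i^{-1/2}$. By (CV4) and the mean value theorem, (3.3) holds with

$$\varepsilon=C\{(z+Z_i)\sigma(i)+c_0A_m(s)\}. \tag{3.7}$$

LEMMA 3.4. *For each $\alpha'\in(0,1)$ there are $L$ and $n_0$ with the following property. Let $n\ge n_0$ and $V\in\mathcal R_m(B)$, and assume (CV4). Then, with probability at least $1-\alpha'$, the fit $\hat U$ exists, $|\hat\imath-t^*|\le L$, and $|T_i-i|\le L\delta_1$ for $\hat\imath\le i\le\hat\imath+2p$.*

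PROOF. Let $K\ge1$. By (2.5), (3.6) and Chebyshev's inequality, with probability at least $1-C/K^2-o(1)$,

$$|T_i-i|\le1\quad\text{and}\quad Z_i\le K(1+|i-t^*|)\qquad\text{for all }i\le t^*+\sqrt{\log n}.$$

We work on this event, with $K$ large and fixed.

We first show that the procedure does not stop too early. Suppose that a member of $\mathcal P_m$ fits block $i$ within 1, where $i_0\le i\le t^*$. Since $s=T_i\le t^*+1$, the quantity (3.7) satisfies

$$\varepsilon_m\le CK\delta_m\log n+Cc_0.$$

So Lemma 3.2 applies if $c_0$ is small and $n$ is large. As $\zeta_m'=0$, (3.4) gives $a_m(s)\le C\varepsilon_m$, that is,

$$A_m(s)\le C(1+Z_i)\sigma(i)+Cc_0A_m(s).$$

Fix $c_0$ so small that also $Cc_0\le1/2$. Since $A_m(s)\ge A_m(t^*+1)\ge c\sigma(t^*)$, we obtain

$$e^{(t^*-i)/2}\le CK(1+t^*-i).$$

Hence $t^*-i$ is bounded by a constant depending only on $K$, $m$ and $B$.

Next let $t^*+L_1\le i\le t^*+\sqrt{\log n}$, where $L_1\ge1$, so that $s=T_i\ge t^*$. Let $W$ be the function on $[s,\infty)$ for which $\zeta_m$ is constant and

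$$W(s)=Y_i,\qquad \zeta_j(s)=\eta_j(s),\qquad \lambda_j(s)=0,\qquad j=1,\dots,m.$$

Then $|\zeta_m-\eta_m|\le Ba_m(s)$. Lemma 3.3, with $y=s$ and $\varepsilon=BA_m(s)\le B\delta_1$, gives $|\lambda_1|\le C\delta_1$ on $J$. Together with (CV4), this yields

$$|W(t)-Q(1-e^{-t})|\le C\delta_1V'(s),\qquad W'(t)\ge cV'(s),\qquad t\in J.$$

Consequently, for $l=1,\dots,p$, the function $W$ takes the value $Y_{i+l}$ within distance $C\delta_1$ of $T_{i+l}$. Since $\delta_1\le e^{-L_1/2}\sigma(i)$, we can fix $L_1$ so that this distance is at most $k_i^{-1/2}/2$. Then $W(s+\cdot)\in\mathcal P_m$ fits block $i$ within 1 whenever $Z_i\le1/2$.

As $k_i\to\infty$, the independent variables $k_i^{1/2}(T_{i+l}-T_{i+l-1}-1)$, $l=1,\dots,p$, have centered normal limits by Lyapunov's theorem. Thus $\mathbb P(Z_i\le1/2)\ge c$ in the range considered. Moreover, $Z_i,Z_{i+p},Z_{i+2p},\dots$ are independent. The probability that $N$ consecutive terms of this sequence all exceed $1/2$ is at most $(1-c)^N$. Taking $N$ large and fixed, we see that a fit exists and $\hat\imath\le t^*+L_1+1+Np$ with high probability.

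The last assertion follows from (3.6), applied to the boundedly many indices near $t^*$, after enlarging $L$. □

THEOREM 3.1 (Rate of convergence). *For each $m$, $B$ and $\alpha'\in(0,1)$ there are $C'$ and $n_0$ such that, for all $n\ge n_0$, all $V\in\mathcal R_m(B)$ and all $F$ satisfying (CV4),*

$$\mathbb P\big(|\hat\theta_j-\theta_j|\le C'\delta_j\text{ for }j=1,\dots,m\big)\ge1-\alpha'.$$

PROOF. On the event of Lemma 3.4, put $s=T_{\hat\imath}$ and $W=\hat U(\cdot-s)$. Both $|s-t^*|$ and $Z_{\hat\imath}$ are bounded. By (3.7), condition (3.3) holds with $\varepsilon=C'\delta_1$, and then $\varepsilon_j$ is of exact order $\delta_j$. Hence Lemma 3.2 applies.

The function $\zeta_m$ is constant, and $\eta_m$ varies by at most $Ba_m(s)\le C'\delta_m$ on $[s,\infty)$. By (3.5), $|\zeta_m-\eta_m|\le C'\delta_m$ there. Lemma 3.3, with $\varepsilon$ a larger multiple of $\delta_1$, now gives

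$$|\zeta_j(t)-\eta_j(t)|\le C'\delta_j,\qquad |\lambda_j(t)|\le C'\delta_j(1+t-s),\qquad t\ge s+p+1, \tag{3.8}$$

for $j=1,\dots,m$. Let $t\to\infty$. □

**4. Confidence intervals.** The block that follows the fitted one can be used without any correction for the selection of $\hat\imath$. For $0<\kappa\le1$, let $\mathcal S_m(\kappa)$ consist of the increasing $C^{2m+2}$ functions $U$ on $[0,\infty)$ such that

$$\mathcal M^{j+1}U\le-\kappa,\qquad j=1,\dots,m.$$

By (2.4), the first $m$ iterates of such a function have finite limits. One may take $\kappa=1/n$, which is little more than a condition on signs. No bound is placed on $\gamma$ or on the size of the bias.

Let $z_i$ be the $(1-\alpha)$-quantile of $Z_i$. Define $I_j$ as the smallest interval containing $\lim\mathcal M^jU$ for every $U\in\mathcal S_m(\kappa)$ that fits block $\hat\imath+p$ within $z_{\hat\imath+p}$.

THEOREM 4.1 (Coverage and length). (i) *Let $V$ be given by (1.1), and suppose that $V(i_0+\cdot)\in\mathcal S_m(\kappa)$. For every $n$ with $i_0\le i_1$, we have $\theta_j\in I_j$ for all $j\le m$ on an event of probability at least*

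$$1-\alpha-\exp(-ne^{-i_0}/3).$$

(ii) *Assume the conditions of Theorem 3.1, and let $1/n\le\kappa\le1$. For large $n$, on an event of probability at least $1-\alpha'$, the lengths satisfy*

$$|I_j|\le C'\delta_j\quad(j<m),\qquad |I_m|\le C'\delta_m/\kappa.$$

*Here $C'$ depends only on $m$, $B$, $\alpha$ and $\alpha'$.*

PROOF. (i) The event $\{\hat\imath=i\}$ is determined by $T_0,\dots,T_{i+p}$ and is therefore independent of $Z_{i+p}$. Hence $\mathbb P(Z_{\hat\imath+p}\le z_{\hat\imath+p})\ge1-\alpha$. The function $V(T_{\hat\imath+p}+\cdot)$ fits block $\hat\imath+p$ within $Z_{\hat\imath+p}$, and it belongs to $\mathcal S_m(\kappa)$ if $T_{i_0+p}\ge i_0$. If this last inequality fails, a binomial variable with mean $ne^{-i_0}$ is smaller than $e^{-3}$ times its mean. By Chernoff's bound, this has probability at most $\exp(-ne^{-i_0}/3)$.

(ii) By (3.6), $z_i\le(C/\alpha)^{1/2}$. On the event of Lemma 3.4, take any $U$ in the definition of $I_j$, and put $s=T_{\hat\imath+p}$ and $W=U(\cdot-s)$. As before, Lemma 3.2 applies with $\varepsilon=C'\delta_1$. By (3.4), $|\zeta_m'(y)|\le C'\delta_m$, so $|\zeta_m'(t)|\le C'\delta_me^{-\kappa(t-y)}$ for $t\ge y$. With (3.5), this gives

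$$|\zeta_m(t)-\eta_m(t)|\le C'\delta_m\min(1+t-s,1/\kappa),\qquad |\lambda_m(t)|\le C'\delta_m(1+t-s)^2,\qquad t\ge y.$$

The bound on $|I_m|$ follows.

Now let $m\ge2$ and put $s_1=s+(\log n)^2$. By (2.5), $|\lambda_m|\le1$ on $[y,s_1]$. By (3.2), the variation of $\zeta_{m-1}-\eta_{m-1}$ on this interval is at most $C'a_{m-1}(s)\delta_m\le C'\delta_{m-1}$. Since $\zeta_m\le-1/n$, its variation on $[s_1,\infty)$ is at most

$$(en+B)a_{m-1}(s_1)\le Cne^{-(\log n)^2/B}\le\delta_{m-1}.$$

Thus $|\zeta_{m-1}-\eta_{m-1}|\le C'\delta_{m-1}$ on $[y,\infty)$. Lemma 3.3 with $r=m-1$ completes the proof. □

**5. Lower bounds.** As in Hall and Welsh (1984), we modify the tail beyond a critical level. We do so at each individual distribution, following the local point of view of Cai, Low and Xia (2013). From now on, $V$ is given by (1.1). A second distribution $\tilde F$ is described by the corresponding function $W$, and $\mathbb P$ and $\tilde{\mathbb P}$ refer to samples of size $n$ from $F$ and $\tilde F$.

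LEMMA 5.1. *Let $k=ne^{-s}\ge1$. Suppose that $W=V$ on $(0,s]$. On $[s,\infty)$, let both functions be $C^2$ with positive derivatives, and let $|\eta_1|\le B$. Suppose that*

$$\frac{|W(t)-V(t)|+|W'(t)-V'(t)|}{V'(t)}\le\vartheta k^{-1/2}e^{(t-s)/4},\qquad 0\le t-s\le\tfrac32\log k, \tag{5.1}$$

*where $\vartheta k^{-1/8}\le c$, with $c$ small enough. Then, for every event $E$,*

$$\tilde{\mathbb P}(E)\le\exp\{C(\vartheta^2+k^{-1/2})\}\,\mathbb P(E)^{1/2}+k^{-1/2}.$$

PROOF. Let $d(t)$ be the right-hand side of (5.1) and put $s_1=s+\frac32\log k$. On $[s,s_1]$ we have $d\le c$ and $W\ge V(s)$. Hence $W(t)=V(\psi(t))$ for some $\psi(t)\ge s$ with $|\psi(t)-t|\le Cd(t)$. At the point $W(t)$, the likelihood ratio $\ell=d\tilde F/dF$ equals

$$e^{\psi(t)-t}V'(\psi(t))/W'(t),$$

so $|\ell-1|\le Cd(t)\le1/2$. On $(-\infty,V(s)]$ we have $\ell=1$.

Put $\Lambda=(-\infty,W(s_1)]$. Then $n\tilde F(\Lambda^c)=k^{-1/2}$ and $nF(\Lambda^c)\le Ck^{-1/2}$. Furthermore,

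$$\int_\Lambda\ell^2\,dF\le1+F(\Lambda^c)+\int_\Lambda(\ell-1)^2dF\le1+F(\Lambda^c)+C\int_s^\infty d(t)^2e^{-t}dt\le1+\frac{C(\vartheta^2+k^{-1/2})}{n}.$$

Apply the Cauchy–Schwarz inequality to $\tilde{\mathbb P}(E\cap\Lambda^n)$. □

LEMMA 5.2. *Let $r\le m$ and $0<\vartheta\le c$, with $c$ small enough. For large $n$ and every $F\in\mathcal R_m(B)$, there is an $\tilde F\in\mathcal R_m(2B)$ with the same $t^*,\delta_1,\dots,\delta_m$ such that*

$$\tilde\theta_r=\theta_r+\vartheta\delta_r,\qquad |\tilde\theta_j-\theta_j|\le C\vartheta\delta_j,\quad j=1,\dots,m.$$

*Moreover, $\lambda_r(t)=\vartheta\delta_r(t-t^*)$ for $t\ge t^*+1$, and (5.1) holds with $s=t^*$ and with $C\vartheta$ in place of $\vartheta$.*

PROOF. Put $s=t^*$, so that $k^{-1/2}=\delta_1$. We first construct a function $W_1$ on $[s,\infty)$, with iterates $\zeta_j$, by prescribing

$$\zeta_r=\eta_r+\vartheta\delta_r,\qquad \lambda_j(s)=0\quad(j\le r),\qquad \zeta_j(s)=\eta_j(s)\quad(1\le j<r).$$

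By (2.1), this determines $W_1$ up to an additive constant. We have $\zeta_r'=\eta_r'$, and hence $\zeta_j=\eta_j$ for $j>r$. Lemma 3.3 with $\varepsilon=\vartheta\delta_1$ gives

$$|\zeta_j(t)-\eta_j(t)|\le C\vartheta\delta_j,\qquad |\lambda_j(t)|\le C\vartheta\delta_j(1+t-s),\qquad t\ge s,\quad j\le r. \tag{5.2}$$

For large $n$ we have $|\eta_1-\gamma|\le1/16$ on $[s,\infty)$. Let $v=t-s\in[0,\frac32\log k]$, so that $\delta_1v\le C$. If $\gamma>-1/8$, choose $W_1(s)=V(s)$. Since $\eta_1\ge-3/16$,

$$|W_1(t)-V(t)|\le C\vartheta\delta_1V'(t)\int_0^v(1+x)e^{3(v-x)/16}dx\le C\vartheta\delta_1e^{v/4}V'(t).$$

If $\gamma\le-1/8$, both functions are bounded, and we choose $W_1(\infty)=V(\infty)$. Since $\eta_1\le-1/16$,

$$|W_1(t)-V(t)|\le\int_t^\infty V'|e^{\lambda_1}-1|\le C\vartheta\delta_1(1+v)V'(t).$$

In both cases $W_1$ satisfies the inequality in (5.1), with $C\vartheta$ in place of $\vartheta$.

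Downward induction in (3.2), using (3.1) and (5.2), gives $\|\zeta_j-\eta_j\|_{q_j}\le C\vartheta\delta_j$ for $1\le j\le r$. One more step gives $\|W_1-V\|_{q_0}\le C\vartheta\delta_1V'(s)$. Take a fixed smooth function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and put

$$W=V+\chi(\cdot-s)(W_1-V).$$

Then $W$ satisfies (5.1) with $C\vartheta$. Lemma 3.1 applies up to order $m+1$ with $\varepsilon=C\vartheta\delta_1$, because $\varepsilon_{m+1}=C\vartheta$. It shows that on $J$ the iterates of $W$ of orders $1,\dots,m+1$ are within $C\vartheta$ of those of $V$. It also shows that the derivatives of the iterates of orders $0,\dots,m$ change by factors within $C\vartheta$ of 1.

Beyond $s+1$ we have $W=W_1$, and (5.2) applies. Hence (CV1)–(CV3) hold with $2B$, if $\vartheta$ is small and $n$ is large. Finally, $t^*$ and the $\delta_j$ are unchanged, since $W=V$ on $(0,t^*]$. □

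THEOREM 5.1 (Local lower bounds). *Let $j\le m$ and $0<\alpha<1/3$. There are $c'>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and every $F\in\mathcal R_m(B)$.*

(i) *There is an $\tilde F\in\mathcal R_m(2B)$, with the same $\delta_j$, such that every estimator $T$ satisfies*

$$\max\big\{\mathbb P(|T-\theta_j|\ge c'\delta_j),\ \tilde{\mathbb P}(|T-\tilde\theta_j|\ge c'\delta_j)\big\}\ge1/4.$$

(ii) *Every confidence interval $I$ for $\theta_j$ with coverage at least $1-\alpha$ throughout $\mathcal R_m(2B)$ satisfies $\mathbb P(|I|\ge c'\delta_j)\ge1-3\alpha$.*

PROOF. Take $\tilde F$ from Lemma 5.2 with $r=j$. By Lemma 5.1,

$$\tilde{\mathbb P}(E)\le e^{C\vartheta^2}\mathbb P(E)^{1/2}+o(1),$$

uniformly in $E$ and $F$. For (i), let $E=\{|T-\theta_j|\ge\vartheta\delta_j/2\}$. If $\mathbb P(E)<1/4$, then $\tilde{\mathbb P}(E)\le3/4$ for small fixed $\vartheta$ and large $n$. Outside $E$ we have $|T-\tilde\theta_j|\ge\vartheta\delta_j/2$.

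For (ii), let $E=\{\tilde\theta_j\in I\}$. Since $\tilde{\mathbb P}(E)\ge1-\alpha$ and $(1-\alpha)^2>1-2\alpha$, we get $\mathbb P(E)\ge1-2\alpha$ for small fixed $\vartheta$ and large $n$. So $I$ contains both $\theta_j$ and $\tilde\theta_j$ with $\mathbb P$-probability at least $1-3\alpha$. □

Theorem 3.1 holds uniformly on $\mathcal R_m(2B)$, so the upper and lower bounds match at every $F\in\mathcal R_m(B)$. This is the sense in which $\delta_j$ is the local minimax rate. Likewise, for $1/n\le\kappa\le1/(2B)$, the intervals $I_1,\dots,I_{m-1}$ have optimal order of length. So does $I_m$ if $\kappa$ is fixed.

**6. Comparison with other estimators.** Consider first the three-term model

$$Q(1-x)=d+d_0x^{-\gamma}\{1+d_1x^\tau+d_2x^{\tau+\tau'}+o(x^{\tau+\tau'})\},\qquad x\downarrow0,$$

where $d_0\gamma>0$, $d_1d_2\ne0$, $0<\tau'<\tau$ and $\gamma\notin\{\tau,\tau+\tau'\}$. Let $V$ be obtained by dropping the remainder. Differentiation gives (1.2) with $m=2$, $a_1\asymp e^{-\tau t}$ and $a_2\asymp e^{-\tau't}$. The remainder satisfies (CV4) for large $n$. With $\hat\tau=-\hat\theta_2$, Theorem 3.1 gives

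$$\hat\tau-\tau=O_P\big(n^{-\tau'/(1+2\tau+2\tau')}\big).$$

This is the order obtained by balancing bias and variance for the usual estimators of $\tau$, whose best bandwidth depends on the unknown $\tau$ and $\tau'$. For many distributions, larger $m$ gives polynomially faster rates.

LEMMA 6.1. *Let $V$ be real analytic on $(0,\infty)$. Suppose that $V'(t)=e^{\gamma t}\Phi(e^{-\omega t})$ for large $t$, where $\omega>0$, $\Phi$ is analytic at 0 and $\Phi(0)>0$. Suppose also that $V'(t)$ has no finite positive limit as $t\downarrow0$. Then (1.2) holds for every $m$, with $\tau_j\ge\omega$ for all $j$.*

PROOF. Put $x=e^{-\omega t}$. Then $\eta_1$ is an analytic function of $x$ at 0. If $\eta_j$ is analytic in $x$ and not constant, then $\eta_j'=x^q\Psi(x)$ for an integer $q\ge1$ and an analytic $\Psi$ with $\Psi(0)\ne0$. Thus $\eta_{j+1}=-\omega\{q+x\Psi'(x)/\Psi(x)\}$ is analytic in $x$ and tends to $-q\omega$.

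Suppose that some $\eta_j$ were constant. By (2.1), $V'$ would agree with the exponential of an entire function for large $t$, and hence on $(0,\infty)$. This contradicts the assumption at 0. □

By inversion of their tail series, the lemma applies to Student's distribution with $\nu$ degrees of freedom ($\omega=2/\nu$), to all extreme value distributions ($\omega=1$) and to the beta$(a,b)$ distributions with $a\ne1$ ($\omega=1/b$). For each fixed $j$, the exponent in (1.3) then tends to $-1/2$ as $m\to\infty$.

For the Burr distribution $V(t)=(e^{\tau t}-1)^{\gamma/\tau}$, with $0<\gamma\ne\tau$, one finds

$$\eta_1(t)=\gamma+\frac{\gamma-\tau}{e^{\tau t}-1},\qquad \eta_j(t)=-\tau\coth(\tau t/2),\quad j\ge2.$$

So $\delta_2\asymp n^{-(m-1)\tau/(1+2m\tau)}$, and Theorem 4.1(i) applies for all $m$ and $i_0$ whenever $\kappa\le\tau$.

The choice of $m$ can be avoided at a logarithmic cost, by the intersection rule of Goldenshluger and Nemirovski (1997).

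COROLLARY 6.1. *For each $j$ there is a single estimator of $\theta_j$ whose error is $O_P(\delta_j\log n)$ for every $m\ge j$, every $B$ and every $F\in\mathcal R_m(B)$. Here $\delta_j$ is the rate for order $m$. Under the conditions of Lemma 6.1, its error is $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$.*

PROOF. For each order from $j$ to $\lfloor\log\log n\rfloor$, form the closed interval with center $\hat\theta_j$ and radius $\hat\delta_j\log n$, where

$$\hat\delta_j=k_{\hat\imath}^{-1/2}\prod_{l=1}^{j-1}|(\mathcal M^l\hat U)'(p+1)|^{-1}.$$

Regard it as empty if the fit fails or $\hat\theta_j$ is infinite. Intersect these intervals successively, and take the midpoint of the last nonempty intersection (or 0 if there is none).

By (3.8), both $\hat\delta_j/\delta_j$ and its reciprocal are bounded in probability, for each of the orders $j,\dots,m$. By Theorem 3.1, the intervals of these orders all contain $\theta_j$ with probability tending to 1. On that event the estimator lies in the interval of order $m$. □

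The adaptive methods of Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer, Sabourin and Taheri (2025) concern a positive index and the second-order rate. They need only an upper bound on the bias, and in that setting a power of $\log\log n$ must be lost. Our conditions also bound the bias from below, like the self-similarity condition of Giné and Nickl (2010). This is why no such loss occurs in Theorem 3.1.

Honest intervals for a positive index were constructed by Carpentier and Kim (2014) and Sasaki and Wang (2022), using bounds on the size of the bias. Zhou (2026) instead uses a known range for the leading exponent and a lower bound on the exponent of the remainder. Theorem 4.1 rests on a different assumption and covers every real index as well as the parameters of higher order.

Our results concern rates, and they require $\tau>0$, which excludes the normal distribution. The constants may grow quickly with $m$, and we make no claim about accuracy in small samples. The estimator is a finite-dimensional fit, but the computation of the intervals is not addressed here.

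**7. Automatic bandwidth choice.** Assume (1.2). Consider an estimator of $\gamma$ that, at bandwidth $h=e^{-t}$, has asymptotic variance proportional to $1/(nh)$ and asymptotic bias proportional to $\eta_1(t)-\gamma$. Its asymptotic mean squared error is a multiple of

$$\frac{e^t}{n}+\mu(\gamma,\tau)^2\{\eta_1(t)-\gamma\}^2, \tag{7.1}$$

where $\mu$ is a known function that depends on the estimator. We assume that $\mu$ is positive and continuously differentiable on an open set, and we consider parameters $(\gamma,\tau)$ in that set. Let $t_n$ minimize (7.1) on $[B,\infty)$. The *optimal bandwidth* is $h_n=e^{-t_n}$. For large $n$ it does not depend on $B$.

To relate this to GLW, suppose that $\gamma>\tau$. Their function $\phi$ is given by $\phi(e^{-t})=V'(t)/V(t)$. Since $(V'-\gamma V)'=(\eta_1-\gamma)V'$, l'Hôpital's rule gives

$$\phi(e^{-t})-\gamma\sim\frac{\gamma}{\gamma-\tau}\{\eta_1(t)-\gamma\}. \tag{7.2}$$

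So their second-order parameter is our $\tau$, and their condition (RV1) holds. Their Theorems 4.1 and 5.1 lead to (7.1), provided that the bias constant is nonzero. If $\eta_1(t)-\gamma$ is ultimately a multiple of $e^{-\tau t}$, then (7.2) is the Hall–Welsh model, as in their (7.6).

Write $D(t)=|\eta_1(t)-\gamma|=\int_t^\infty a_1$. By (CV3), $1/B\le a_1/D\le B$. The derivative of (7.1) has the sign of

$$H(t)=t-\log n-\log\{2\mu(\gamma,\tau)^2D(t)a_1(t)\},\qquad\text{where}\quad 1\le H'\le1+2B. \tag{7.3}$$

Thus $t_n$ is the root of $H$. For $m=1$ we have $H(t^*)=O(1)$, and for $m\ge2$ we have $H(t^*)=2\log\delta_2+O(1)$. By (2.5),

$$t_n-t^*=O(1)\quad(m=1),\qquad t_n-t^*\asymp\log n\quad(m\ge2). \tag{7.4}$$

For $m\ge2$, substitute $\hat\theta_1$, $-\hat\theta_2$ and $\mathcal M\hat U(t-\hat\imath)$ for $\gamma$, $\tau$ and $\eta_1(t)$ in (7.1). Let $\hat t_n$ be the minimizer over $t\ge\hat\imath+p+1$, and put $\hat h_n=e^{-\hat t_n}$. If this is undefined, or if $m=1$, put $\hat h_n=e^{-\hat\imath}$.

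THEOREM 7.1 (Optimal rate for the bandwidth). *Let $F\in\mathcal R_m(B)$ satisfy (1.2). If $m=1$, then $\log(\hat h_n/h_n)=O_P(1)$. If $m\ge2$, then*

$$\hat h_n/h_n-1=O_P(\delta_2\log n).$$

*For $m\ge2$ this rate cannot be improved, in the following sense. There are $c'>0$ and distributions $\tilde F_n\in\mathcal R_m(2B)$, with the same $\delta_2$, such that for large $n$ every selector $\bar h_n$ has $|\log(\bar h_n/h_n)|\ge c'\delta_2\log n$ with probability at least $1/4$ under $F$ or under $\tilde F_n$. Here $h_n$ is the optimal bandwidth of the distribution that generates the sample.*

PROOF. The case $m=1$ follows from Lemma 3.4 and (7.4). Let $m\ge2$. We work on the event of Lemma 3.4, with the notation of the proof of Theorem 3.1.

In the variable $x=t-\hat\imath+s$, the derivative of the estimated criterion has the sign of

$$\hat H(x)=x+\hat\imath-s-\log n-\log\{2\hat\mu^2\hat D(x)|\zeta_1'(x)|\},\qquad \hat D(x)=\int_x^\infty|\zeta_1'|,$$

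where $\hat\mu=\mu(\hat\theta_1,-\hat\theta_2)$. By (3.8), $\zeta_2<0$ on $[s+p+1,\infty)$, so $\hat H'\ge1$ there.

The ratio $\hat D(x)/D(x)$ is the average of $e^{\lambda_2(v)}$ with respect to the density $a_1(v)/D(x)\le Be^{-(v-x)/B}$ on $[x,\infty)$. Since $|\lambda_2'|\le C'\delta_2$, it follows that $\log\{\hat D(x)/D(x)\}=\lambda_2(x)+O(\delta_2)$. Moreover, $\log(\hat\mu/\mu)=O(\delta_2)$ and $\hat\imath-s=O(\delta_1)$. By (3.8) and (7.4),

$$\hat H(t_n)=-2\lambda_2(t_n)+O(\delta_2)=O(\delta_2\log n).$$

Since $t_n-s\to\infty$, the function $\hat H$ has a root within $O(\delta_2\log n)$ of $t_n$. This root is $\hat t_n-\hat\imath+s$, which proves the upper bound.

For the lower bound, take $\tilde F_n$ from Lemma 5.2 with $r=2$ and small fixed $\vartheta$. Let $\tilde H$ be its function (7.3), and let $\tilde t_n$ be the root of $\tilde H$. Beyond $t^*+1$, the function $a_1$ has been multiplied by $\exp\{\vartheta\delta_2(t-t^*)\}$, while $\gamma$ and $\tau$ have changed by $O(\vartheta\delta_2)$. Therefore

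$$\tilde H(t_n)\le-2\vartheta\delta_2(t_n-t^*)+C'\vartheta\delta_2.$$

Since $\tilde H'\le1+4B$, (7.4) gives $\tilde t_n-t_n\ge c'\delta_2\log n$. The testing argument in Theorem 5.1(i) completes the proof. □

Section 7 of GLW motivates the bootstrap selector under (RV1) and carries out the calculations in the Hall–Welsh model. The next theorem, taken with $\gamma_0>\tau$, shows that asymptotic exactness cannot be extended from the smaller model to the larger one. This holds for every method, even when $\tau$ is known.

THEOREM 7.2 (No exact selector under the second-order condition). *Let $(\gamma_0,\tau)$ lie in the domain of $\mu$, with $\gamma_0>0$ and $\tau>0$, and let $\Gamma$ be a small neighborhood of $\gamma_0$. Suppose that a selector satisfies $\bar h_n/h_n\to1$ in probability whenever $\eta_1(t)=\gamma+be^{-\tau t}$ for all large $t$, with $\gamma\in\Gamma$ and $b>0$. Then there is a distribution with index in $\Gamma$, satisfying (1.2) with $m=1$ and $\tau_1=\tau$, for which*

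$$|\log(\bar h_n/h_n)|\to\infty\qquad\text{in probability along a subsequence.}$$

PROOF. Let $\mathcal W$ be the set of continuous functions $w$ on $[0,\infty)$ that tend to 0 and satisfy $\sup|w|<\tau/2$. With the supremum norm, it is an open subset of a Banach space, and hence a Baire space. For $w\in\mathcal W$, define

$$a_w(t)=b_0\exp\Big(-\tau t+\int_0^tw\Big),\qquad \eta_w(t)=\gamma_0-\int_0^ta_w,\qquad V_w(t)=1+\int_0^t\exp\Big(\int_0^x\eta_w\Big)dx.$$

Choose $b_0>0$ so small that $[\gamma_0-2b_0/\tau,\gamma_0]\subset\Gamma\cap(0,\infty)$. Then $V_w$ is $C^4$, its index lies in $\Gamma$, and $\mathcal M^2V_w=-\tau+w\to-\tau$.

Let $\mathbb P_w$ be the corresponding law of the sample, and let $t_n(w)$ minimize (7.1) on $[0,\infty)$. Put $\bar t_n=-\log\bar h_n$. For positive integers $N$, define

$$O_N=\bigcup_{n\ge N}\big\{w\in\mathcal W:\ \mathbb P_w(|\bar t_n-t_n(w)|\le N)<1/N\big\}.$$

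Every $w\in\bigcap_NO_N$ has the required property. It therefore suffices to show that each $O_N$ is open and dense.

For fixed $n$, the law $\mathbb P_w$ is continuous in total variation as a function of $w$, by Scheffé's lemma. The function $H$ in (7.3) depends continuously on $w$, locally uniformly in $t$, and $H'\ge1$. So $t_n(w)$ is continuous too. Hence the probability in the definition of $O_N$ is upper semicontinuous in $w$, and $O_N$ is open.

The compactly supported functions are dense in $\mathcal W$. Take such a function $w$ and any $r\in(0,\tau/2)$. Choose $L$ with $rL/(1+2\tau)>N+2$, and put $s=t_n(w)-L$. Let $w_n$ be $w$ plus a triangular function of height $r$ on $[s,s+L]$. For large $n$, the support of $w$ lies to the left of $s$. Then $w_n\in\mathcal W$, and $a_w$ is a multiple of $e^{-\tau t}$ on $[s,\infty)$.

We have $a_{w_n}=a_w$ on $[0,s]$ and $a_{w_n}=e^{rL/2}a_w$ on $[t_n(w),\infty)$. By (7.3), $a_w(s)$ is of order $\sigma(s)$. Consequently,

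$$|\eta_{w_n}-\eta_w|\le C'\sigma(s),\qquad t_n(w_n)-t_n(w)\to\frac{rL}{1+2\tau}.$$

The first bound gives $|\log(V_{w_n}'/V_w')(t)|\le C'\sigma(s)(t-s)$ for $t\ge s$. Since $V_w'$ is increasing, (5.1) holds with a constant $\vartheta$ that does not depend on $n$, and $k=ne^{-s}\to\infty$.

Let $E_n=\{|\bar t_n-t_n(w)|>1\}$. The assumption on the selector gives $\mathbb P_w(E_n)\to0$. By Lemma 5.1, also $\mathbb P_{w_n}(E_n)\to0$. For large $n$, the event $\{|\bar t_n-t_n(w_n)|\le N\}$ is contained in $E_n$, so $w_n\in O_N$. Since $\sup|w_n-w|=r$ and $r$ was arbitrary, $O_N$ is dense. □
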